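# Learning Polynomial Generative Models of Arbitrary Latent Dimension in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about a generative model is how many samples are needed to learn the distribution it produces. We study this question for *polynomial generators*: laws of $p(X)$, where $X\sim\mathcal N(0,I_n)$ is hidden and $p:\mathbb R^n\to\mathbb R^d$ has degree $k$. Earlier guarantees need randomly perturbed coefficients and a small latent dimension $n$. We make no assumption on either, and we allow laws that have no density. We show that

- every polynomial generator can be learned to total variation error $\varepsilon$ from $(dk/\varepsilon)^{O(k)}$ samples, while $\binom{d+k-1}{k}$ samples are necessary;
- every ReLU generator with $W$ parameters can be learned to the same error from $\mathrm{poly}(W,\log(1/\varepsilon))/\varepsilon^2$ samples.

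The first result rests on a new dimension reduction theorem. Restricting $p$ to a random ellipsoid of dimension $\mathrm{poly}(d,k,1/\varepsilon)$ preserves its law in total variation, however close that law is to singular. Our bounds concern samples; the estimator is not computationally efficient.

## 1 Introduction

Many generative models produce data by applying a nonlinear map to Gaussian noise [Goodfellow et al., 2014]. Polynomial maps are the simplest nonlinear case. They include all networks of bounded depth with polynomial activations, whatever their width. Degree one gives the Gaussian distributions, which can be learned in total variation from $\widetilde\Theta(d^2/\varepsilon^2)$ samples [Ashtiani et al., 2020]. That bound involves neither the latent dimension nor a condition number.

To our knowledge, no comparable guarantee was known even in degree two. Chen, Li, Li and Zhang [2023] introduced the problem of learning polynomial transformations and solved it for smoothed instances with few latent variables. They also showed that recovering worst-case *parameters* can take exponentially many samples. This leaves open whether the *distribution* can be learned in the worst case.

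There are two obstacles. The number of parameters is unbounded when $n$ is. Also, the law may lie on, or arbitrarily near, an unknown variety, so the class has no finite cover in total variation even for bounded $n$ and bounded coefficients. We therefore ask:

> *Can **every** polynomial generator of fixed degree be learned in total variation from polynomially many samples, with no dependence on its latent dimension or its conditioning?*

### 1.1 Main Contributions

We answer this question affirmatively (Theorem 1). The proof has two new ingredients.

- **Dimension Reduction in Total Variation.** Let $G$ be an $n\times M$ Gaussian matrix and $u$ a uniform unit vector. For $M=\mathrm{poly}(d,k,1/\varepsilon)$ and most fixed $G$, the laws of $p(Gu)$ and $p(X)$ are $\varepsilon$-close in total variation (Proposition 1). The argument uses only the row space of the Jacobian of $p$, so small singular values do no harm.

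- **Discriminators for Singular Generators.** For every piecewise rational family of generators, we construct a class of sets of polynomial VC dimension that nearly attains the total variation distance between any two members (Proposition 2). This also gives a nearly parametric rate for arbitrary ReLU generators (Theorem 2).

### 1.2 Related Works

**Learning Pushforwards.** The closest work is Chen, Li, Li and Zhang [2023]. It gives polynomial-time parameter recovery for smoothed quadratic generators and for smoothed low-rank generators of higher degree, when the output dimension is large relative to the latent dimension. Wu, Dimakis and Sanghavi [2019] treat one-layer ReLU generators. Chen, Li and Li [2022] prove statistical query lower bounds for generators with one hidden ReLU layer.

**Statistical Theory of Adversarial Training.** Fooling a small class of discriminators does not in general imply statistical closeness [Arora et al., 2017]. Bai, Ma and Risteski [2019] proposed tailoring the discriminators to the generators, and did so for invertible and injective networks. Liang [2021] obtains total variation rates for invertible leaky ReLU networks. Guarantees for general singular generators use weaker metrics [Schreuder, Brunel and Dalalyan, 2021]. Our estimator is the minimum distance estimator of Yatracos [1985], with a new class of test sets.

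**Laws of Gaussian Polynomials.** Regularity lemmas describe a polynomial through boundedly many well-behaved ones [De and Servedio, 2014; Kane, 2017; Diakonikolas et al., 2024; Jones, 2026]. Approximation in mean square or in distribution does not control total variation for nearly singular vectors. The known upgrades to total variation require a lower bound on the expected Gram determinant of the gradients [Nourdin, Nualart and Poly, 2013; Bogachev, Kosov and Zelenov, 2018].

The substitution $x=Gu$ is due to Ghazi, Kamath and Raghavendra [2018]. They show that it preserves correlations between fixed polynomials, with $M$ exponential in the degree. We show that it preserves the probabilities of all events at once, with $M$ polynomial in the degree.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random tensor, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The variation norm of a signed measure is
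$$\|\nu\|_{\rm var}=\sup\{\nu(\varphi):\varphi\in C_c^\infty,\ |\varphi|\le1\},$$
and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_{\rm var}$. For a class of sets $\mathcal A$, let $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$. The symbols $C$, $\lesssim$, $O$ and $\mathrm{poly}$ involve absolute constants only, except that a bound on $\|\cdot\|_q$ may depend on $q$. Accuracy and confidence parameters lie in $(0,1/2)$.

### 2.2 Problem Setup

**Data distribution.** We observe $N$ independent samples from an arbitrary distribution $\rho$ on $\mathbb R^d$.

**Target class.** For $k\ge1$, we compete with
$$\mathcal P_{d,k}=\{\mathrm{Law}(p(X)):\ n\ge1,\ X\sim\mathcal N(0,I_n),\ p:\mathbb R^n\to\mathbb R^d,\ \deg p\le k\}.$$

**Remark 1.** Take $p(x)=(x_1,\,h(x_1)+sx_2)$. For $s=0$, distinct polynomials $h$ give mutually singular laws. For small $s>0$, a learner must find the graph of $h$ to within about $s$. Our bounds are uniform in $s$.

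**Generator families.** A set $S\subseteq\mathbb R^a$ has *size* $T\ge2$ if $a\le T$ and $S$ is a Boolean combination of sign conditions on at most $2^T$ real polynomials of degree at most $2^T$.

**Definition 1.** A family $g_\theta:\mathbb R^n\to\mathbb R^d$, $\theta\in\mathbb R^W$, is *piecewise rational of size $T$* if the following hold.

- $W+n+d\le T$.
- The space of pairs $(\theta,x)$ is partitioned into at most $2^T$ sets $E_c$ of size $T$.
- On $E_c$, $g_\theta(x)=a_c(\theta,x)/b_c(\theta,x)$. Here $a_c$ is a polynomial map, $b_c$ is a polynomial with no real zero, and both have degree at most $2^T$.

A ReLU architecture with $W\ge n,d$ weights and biases has size $O(W)$, with one piece per activation pattern.

A latent law $\lambda$ on $\mathbb R^n$ is *admissible* if it has a smooth density with $\sum_i\int|\partial_i\lambda|\le n^2$ and $\int|x|^2\,d\lambda\le3n$. The standard Gaussian is admissible. We write $\mu_\theta$ for the law of $g_\theta(x)$ under $x\sim\lambda$.

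**Training algorithm.** We use adversarial training with exact optimization.

> **Algorithm 1.**
> **Input:** samples $Y_1,\dots,Y_N$, a family $g_\theta$, a latent law $\lambda$, and the class $\mathcal A$ of Proposition 2.
> 1. Draw $x_1,\dots,x_N\sim\lambda$ independently.
> 2. Return a minimizer $\hat\theta$ of $\displaystyle\max_{A\in\mathcal A}\Big|\sum_{i=1}^N\big(\mathbf 1[Y_i\in A]-\mathbf 1[g_\theta(x_i)\in A]\big)\Big|$.

The objective is semialgebraic and takes finitely many values, so a measurable choice of minimizer exists.

### 2.3 Technical Background: The Gaussian Divergence

Let $z$ be a standard Gaussian vector and $A(z)$ a matrix field whose columns are indexed by the coordinates of $z$. Its divergence is the vector
$$(\delta A)_i=\sum_j(z_jA_{ij}-\partial_jA_{ij}).$$
The row index $i$ may be a multi-index. For scalar functions $f$,
$$\mathbb E[A\nabla f]=\mathbb E[f\,\delta A],\qquad \delta(fA)=f\,\delta A-A\nabla f,\qquad \partial_j(\delta A)_i=A_{ij}+(\delta\,\partial_jA)_i.\tag{1}$$
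Appendix A collects the other standard facts that we use.

## 3 Main Results

**Theorem 1.** *There is an estimator that takes*
$$N=(dk/\varepsilon)^{O(k)}+O\big(\varepsilon^{-2}\log(1/\alpha)\big)$$
*samples from any distribution $\rho$ on $\mathbb R^d$ and, with probability at least $1-\alpha$, returns $\hat\mu$ with*
$$\mathrm{TV}(\hat\mu,\rho)\le3\inf_{\mu\in\mathcal P_{d,k}}\mathrm{TV}(\mu,\rho)+\varepsilon.$$
*The output is the image, under a polynomial map of degree at most $k$, of the uniform law on a sphere of dimension $\mathrm{poly}(d,k,1/\varepsilon)$.*

*Conversely, let $d\ge2$. For every estimator that uses fewer than $\binom{d+k-1}{k}$ samples, there is $\rho\in\mathcal P_{d,k}$ on which its total variation error is almost surely $1$.*

When the number of parameters is bounded, the dependence on $\varepsilon$ improves.

**Theorem 2.** *Let $g_\theta$ be piecewise rational of size $T$, and let $\lambda$ be admissible. Given*
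$$N=\varepsilon^{-2}\big(\mathrm{poly}(T,\log(1/\varepsilon))+O(\log(1/\alpha))\big)$$
*samples from any $\rho$, Algorithm 1 satisfies $\mathrm{TV}(\mu_{\hat\theta},\rho)\le3\inf_\theta\mathrm{TV}(\mu_\theta,\rho)+\varepsilon$ with probability at least $1-\alpha$.*

Both theorems are proved in Appendix D.

**Near optimality.** If $k\le\sqrt d$ and $\varepsilon\ge d^{-O(1)}$, the two parts of Theorem 1 show that the sample complexity is $d^{\Theta(k)}$. The lower bound uses only $d-1$ latent variables. In this range, allowing arbitrarily many latent variables changes the sample complexity by at most a fixed power.

**Neural generators.** Theorem 2 applies to ReLU networks with $T=O(W)$. It needs no weight bound, injectivity or output noise. Thus the hardness found by Chen, Li and Li [2022] does not come from a shortage of samples.

**Comparison with previous works.** The algorithms of Chen, Li, Li and Zhang [2023] are efficient and recover parameters, on smoothed instances of small latent dimension. Theorem 1 gives no polynomial bound on running time. In exchange it covers every instance and every latent dimension, controls total variation, and tolerates misspecification.

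## 4 Proof Roadmap of Theorem 1

We first replace the unknown generator by one with few latent variables. We then learn within the resulting finite-dimensional family.

### 4.1 Stage 1: Compressing the Latent Space

**Proposition 1 (Dimension reduction).** *Let $p:\mathbb R^n\to\mathbb R^d$ have degree at most $k$, and let $r\ge1$ be the largest rank of its Jacobian. Let $G\in\mathbb R^{n\times M}$ have independent $\mathcal N(0,1)$ entries. For fixed $G$, let $\mu_G$ be the law of $p(Gu)$ with $u$ uniform on $\mathbb S^{M-1}$. If*
$$M\ge C\,r^{10}k^8\varepsilon^{-6}\log^4(rk/\varepsilon),$$
*then $\mathbb E_G\,\mathrm{TV}(\mu_G,\mathrm{Law}(p(X)))\le\varepsilon$.*

The proof is in Appendix B. Since $\mathbb E_G\mu_G=\mathrm{Law}(p(X))$, it suffices to show that $\mu_G$ changes slowly with $G$.

**Using only the row space.** For every test function $\varphi$, the gradient of $\varphi\circ p$ lies in the row space of the Jacobian of $p$. This space is encoded by a vector of minors, which are polynomials of degree below $rk$. At most points a polynomial is not much smaller than its derivatives. Hence the row space turns slowly at most points, whatever the singular values are.

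**Integrating by parts twice.** The first integration by parts turns a change of $G$ into a motion of $u$. This bounds the derivative of $\mu_G$ independently of $n$. The second uses the fact that the output responds to only $r$ of the $M$ latent directions at each point. It gains a factor $M^{-1/2}$.

### 4.2 Stage 2: Building the Discriminators

**Proposition 2 (Discriminators).** *Let $g_\theta$ be piecewise rational of size $T$, and let $\lambda$ be admissible. For every $\eta$ there is a set of size $\mathrm{poly}(T,\log(1/\eta))$ whose fibres form a class $\mathcal A$ of subsets of $\mathbb R^d$ with*
$$\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le\|\mu_\theta-\mu_{\theta'}\|_{\mathcal A}+\eta\qquad\text{for all }\theta,\theta'.$$

The proof is in Appendix C. The best test compares two densities with respect to Hausdorff measure. These are integrals over level sets and need not be semialgebraic. Koiran [1995] gave semialgebraic approximations to volumes with additive error, but our densities have no common scale.

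We instead replace the latent law by a weighted union of exponentially many slices, on which the generator is finite-to-one. The densities become finite sums, and we compare them by counting solutions. The VC dimension depends only polylogarithmically on the number of slices.

## 5 Conclusions and Discussions

**Conclusions.** Polynomial generators of fixed degree have sample complexity polynomial in the output dimension and the accuracy. As with Gaussians, the bound does not involve the latent dimension or the conditioning.

**Future works.** We have not optimized the exponents. We do not know whether the dependence on $\varepsilon$ in Theorem 1 can be reduced to $\widetilde O(\varepsilon^{-2})$. It would also be interesting to find the largest subclasses that can be learned in polynomial time.

---

# Appendix

## A Technical Background

### A.1 Gaussian Inequalities

Fix $q\ge2$. The constants below do not depend on any dimension.

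- **(G1)** Meyer's inequality: $\|\delta A\|_q\lesssim\|A\|_q+\|\nabla A\|_q$ [Nualart, 2006, Section 1.5].
- **(G2)** Let $\mathrm{He}_j(z)$ be the Hermite tensor of order $j\le3$, so that $\mathrm{He}_1=z$ and $\mathrm{He}_2=zz^\top-I$. Contracting it with $j$ indices of a constant tensor $B$ gives $\|B[\mathrm{He}_j(z)]\|_q\lesssim|B|$. This follows from orthogonality and hypercontractivity.
- **(G3)** Let $s_{\max},s_{\min}$ be the extreme singular values of an $r\times(M-1)$ standard Gaussian matrix. If $M\ge C_qr$, then $s_{\max}/\sqrt M$ and $\sqrt M/s_{\min}$ have $L^q$ norm $O(1)$. See Chen and Dongarra [2005] for the lower tail.

### A.2 Relative Derivatives of Polynomials

The next lemma is a version of the strong anticoncentration bounds of Kane [2017] and Kelley and Meka [2022].

**Lemma 1.** *Let $H$ be a vector-valued polynomial of degree at most $\Delta$, where $\Delta\ge1$. For $t\ge2$,*
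$$\Pr\big[|\nabla H(X)|>t|H(X)|\big]\lesssim\Delta\log t/t.$$

*Proof.* Assume $H\not\equiv0$. Let $X'$ be an independent copy of $X$, and let $z$ be an independent standard Gaussian vector in the target space of $H$. Put
$$h(\omega)=\langle z,H(X\cos\omega+X'\sin\omega)\rangle.$$
Given $X$, the variable $h'(0)$ has second moment $|\nabla H|^2$ and fourth moment at most $9|\nabla H|^4$. By the Paley–Zygmund inequality, $|h'(0)|\ge|\nabla H|/2$ with probability at least $1/16$. By Chebyshev's inequality, $|h(0)|>6|H|$ with probability at most $1/36$. Hence
$$\Pr\big[|\nabla H|>t|H|\big]\le30\Pr\big[|h'(0)|>(t/12)|h(0)|\big].$$

Almost surely $h$ is a nonzero trigonometric polynomial of degree at most $\Delta$. Factoring it gives $|h'/h|\le\Delta+\sum_j|e^{i\omega}-\zeta_j|^{-1}$, with at most $2\Delta$ complex roots $\zeta_j$. Therefore
$$\int_0^{2\pi}\min(t,|h'/h|)\,d\omega\lesssim\Delta\log t.$$
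So the set of $\omega$ with $|h'/h|>t/12$ has measure $O(\Delta\log t/t)$. The law of $(h(\omega),h'(\omega))$ does not depend on $\omega$, and the lemma follows. ∎

### A.3 Semialgebraic Sets

A Boolean combination of $2^T$ sets of size $T$ has size $O(T)$. We also use the following facts. The first three are from Basu, Pollack and Roy [2006].

- **(S1)** A coordinate projection of a set of size $T$ has size $\mathrm{poly}(T)$ (Chapter 14).
- **(S2)** The sign cells of $2^T$ polynomials of degree at most $2^T$ in at most $T$ variables have $2^{O(T^2)}$ connected components in total. Each component has size $\mathrm{poly}(T)$ (Chapters 7 and 16).
- **(S3)** Let $S\subseteq\mathbb R^a\times\mathbb R$ have size $T$. There are $2^{O(T)}$ polynomials on $\mathbb R^a$ of degree $2^{O(T)}$ with the following property. Over each connected component of a sign cell, there are finitely many strictly ordered continuous functions such that $S$ is a union of some of their graphs and some of the bands they bound (Chapter 5).
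- **(S4)** The fibres $S_v=\{y:(v,y)\in S\}$ of a set of size $T$ form a class of VC dimension $O(T^2)$ [Goldberg and Jerrum, 1995].

**Lemma 2 (Counting).** *Suppose $\Gamma\subseteq\mathbb R^a\times\mathbb R^b$ has size $T$ and all its fibres $\Gamma_v$ are finite. Then $\#\Gamma_v\le L$ for some $L=2^{O(T^2)}$, and each set $\{v:\#\Gamma_v=j\}$ has size $\mathrm{poly}(T)$.*

*Proof.* The first claim is (S2) applied to a fibre. If $b=1$, then $\#\Gamma_v$ is constant on each component in (S3), and the second claim follows from (S2).

For general $b$, put $\ell_i(x)=\sum_{j=1}^bi^{j-1}x_j$ for $1\le i\le bL^2$. Two distinct points have the same image under at most $b-1$ of these maps. So some $\ell_i$ is injective on $\Gamma_v$, and $\#\Gamma_v=\max_i\#\ell_i(\Gamma_v)$. By (S1), each set $\{(v,\ell_i(x)):x\in\Gamma_v\}$ has size $\mathrm{poly}(T)$. Apply the case $b=1$ to these sets and take a Boolean combination. ∎

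## B Approximation Theory of the Latent Space

### B.1 Smoothness of the Row Space

Reorder the outputs so that $J=\nabla p_1\wedge\dots\wedge\nabla p_r$ is not identically zero. It is a vector-valued polynomial of degree less than $\Delta=rk$. Where $J(x)\ne0$, let $P(x)$ be the orthogonal projector onto the span of these $r$ gradients. Since $r$ is the largest rank, this span contains every $\nabla p_i(x)$. Thus, for every smooth $\varphi$,
$$P\,\nabla(\varphi\circ p)=\nabla(\varphi\circ p)\qquad\text{on }\{J\ne0\}.\tag{2}$$

**Lemma 3.** *Let $t\ge4$ and $\Lambda=\sqrt r\,t$. There are smooth $\chi,\tilde\chi:\mathbb R^n\to[0,1]$, supported in $\{J\ne0\}$, with $\tilde\chi=1$ on $\operatorname{supp}\chi$ and*
$$\mathbb E[1-\chi(X)]\lesssim\Delta^2\log t/t.$$
*Put $Q=\tilde\chi P$, extended by zero. Each $Z\in\{\chi,Q,\chi Q\}$ is smooth and satisfies $|Z|\le\Lambda$, $|\nabla Z|\lesssim\Lambda$ and $|\nabla^2Z|\lesssim\Lambda^2$ everywhere.*

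*Proof.* We use one consequence of the quotient rule twice. If $H\ne0$ and $|\nabla^jH|\lesssim t^j|H|$ for $j=1,2$ at a point, then $|\nabla^j(H/|H|)|\lesssim t^j$ there.

Let $\mathbf J=(t^{-a}\nabla^aJ)_{a\ge0}$. It never vanishes, because $J$ is a nonzero polynomial. Also $|\nabla^j\mathbf J|\le t^j|\mathbf J|$. Hence $\beta=|J|^2/|\mathbf J|^2$ is smooth, with $|\nabla^j\beta|\lesssim t^j$ for $j=1,2$.

Let $\chi$ be a fixed smooth function of $\beta$ that rises from $0$ to $1$ on $[1/3,1/2]$. Let $\tilde\chi$ do the same on $[1/5,1/4]$. Both have $j$-th derivatives of norm $O(t^j)$.

If $|\nabla^{a+1}J|\le(t/2)|\nabla^aJ|$ for all $a<\Delta$, then $\beta\ge3/4$ and $\chi=1$. Lemma 1 and a union bound give the estimate on $\mathbb E[1-\chi]$.

On $\{\beta\ge1/5\}$ we have $|\nabla^jJ|\le\sqrt5\,t^j|J|$, so $|\nabla^j(J/|J|)|\lesssim t^j$. Define a matrix $R$ by
$$R_{i,S}=\langle J/|J|,\ e_i\wedge e_S\rangle,\qquad i\in[n],\quad S\subseteq[n],\quad \#S=r-1.$$
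Then $P=RR^\top$, as one checks in an orthonormal basis adapted to $P$. In particular $\|R\|_{\rm op}=1$. Each coordinate of $J/|J|$ occurs $r$ times in $R$, up to sign, so $|\nabla^jR|\lesssim\sqrt r\,t^j$. This gives $|\nabla P|\lesssim\Lambda$ and $|\nabla^2P|\lesssim\Lambda^2$ on $\{\beta\ge1/5\}$. Since $|P|=\sqrt r$, the product rule finishes the proof. ∎

### B.2 Proof of Proposition 1

Let $y\sim\mathcal N(0,I_M)$ be independent of $G$, and put
$$u=y/|y|,\qquad\kappa=\sqrt M/|y|,\qquad x=Gu.$$
Then $x\sim\mathcal N(0,I_n)$. We write $\nabla$ for derivatives on $\mathbb R^n$, and $\nabla_y,\delta_y$ for operations in $y$ with $G$ fixed. For $\tau\in(0,1]$, define
$$K=\frac{Q(x)\,G\,(I-uu^\top)}{\sqrt M},\qquad \Sigma_\tau=KK^\top+I-Q(x)+\tau I,$$
$$V_\tau=\chi(x)\Sigma_\tau^{-1}K,\qquad \Pi_\tau=K^\top\Sigma_\tau^{-1}K,\qquad w_\tau=\delta_yV_\tau+\kappa\nabla\chi(x).$$
Since $\Sigma_\tau\succeq KK^\top+\tau I$, we have $0\preceq\Pi_\tau\preceq I$.

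For fixed $G$ and $\tau$, these fields are smooth on $\mathbb R^M\setminus\{0\}$. The derivatives we use grow at most polynomially at infinity and are $O(|y|^{-2})$ at the origin. As $M$ exceeds a large constant, (1) and (G1) apply to them.

**Lemma 4.** *If $M\ge Cr$, then uniformly in $\tau$, with norms taken over $(G,y)$,*
$$\|V_\tau\|_2+\|w_\tau\|_2+\|\delta_y\Pi_\tau\|_2\lesssim\Lambda,\qquad\|\nabla_yw_\tau\|_2\lesssim\Lambda^2.$$

We prove the lemma in Appendix B.3.

**Step 1: Interpolation.** For $\varphi\in C_c^\infty(\mathbb R^d)$ with $|\varphi|\le1$, put $F=\varphi\circ p$ and $f(y)=F(x)$. Define the measure $\nu_G$ by $\nu_G(\varphi)=\mathbb E_y[\chi(x)F(x)]$. The gradient of $\nu_G(\varphi)$ in $G$ is
$$D_G(\varphi)=\mathbb E_y\big[\nabla(\chi F)(x)\,u^\top\big].$$

Let $\mu=\mathrm{Law}(p(X))=\mathbb E_G\mu_G$, and let $G'$ be an independent copy of $G$. We have $\mathbb E\|\mu_G-\nu_G\|_{\rm var}=\mathbb E[1-\chi(X)]$. By convexity,
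$$\mathbb E\|\mu_G-\mu\|_{\rm var}\le2\,\mathbb E[1-\chi(X)]+\mathbb E\|\nu_G-\nu_{G'}\|_{\rm var}.\tag{3}$$
Following Maurey and Pisier [Pisier, 1986], join $G$ to $G'$ by the path $G\cos\omega+G'\sin\omega$. At each time, position and velocity are independent standard Gaussian matrices. Hence
$$\mathbb E\|\nu_G-\nu_{G'}\|_{\rm var}\le\frac\pi2\,\mathbb E\sup_\varphi|\langle G',D_G(\varphi)\rangle|.\tag{4}$$

**Step 2: First integration by parts.** Suppose $x\in\operatorname{supp}\chi$. Then $Q(x)=P(x)$, and the chain rule and (2) give
$$\nabla_yf=\kappa K^\top\nabla F(x).$$
Given $u$, the matrix $G(I-uu^\top)$ is independent of $x$. So for almost every $G$, the matrix $K$ has rank $r$ for almost every such $y$. Fix such a $G$.

On the range of $P(x)$, the matrix $\Sigma_\tau$ equals $KK^\top+\tau I$. Thus $\Sigma_\tau^{-1}KK^\top\to P(x)$ as $\tau\to0$, with operator norm at most $1$. It follows that
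$$V_\tau\nabla_yf\to\kappa\,\chi(x)\nabla F(x),\qquad\Pi_\tau\nabla_yf\to\nabla_yf\tag{5}$$
for almost every $y$ with $x\in\operatorname{supp}\chi$. When $x\notin\operatorname{supp}\chi$, both $V_\tau$ and $w_\tau$ vanish.

Since $\sqrt M\,u=\kappa y$, dominated convergence and (1) give
$$\sqrt M\,D_G(\varphi)=\lim_{\tau\to0}\mathbb E_y\big[(V_\tau\nabla_yf+\kappa f\,\nabla\chi(x))\,y^\top\big]=\lim_{\tau\to0}\mathbb E_y\big[f\,(w_\tau y^\top-V_\tau)\big].$$

**Step 3: Second integration by parts.** The factor $y$ has norm about $\sqrt M$, and we now remove it. By Gaussian integration by parts and (5),
$$\mathbb E_y[f\,w_\tau y^\top]=\mathbb E_y[f\,\nabla_yw_\tau]+\lim_{\tau'\to0}\mathbb E_y\big[w_\tau(\Pi_{\tau'}\nabla_yf)^\top\big].$$
By (1), the last expectation equals $\mathbb E_y\big[f\,\big(w_\tau(\delta_y\Pi_{\tau'})^\top-(\nabla_yw_\tau)\Pi_{\tau'}\big)\big]$. Therefore
$$\sqrt M\,D_G(\varphi)=\lim_{\tau\to0}\lim_{\tau'\to0}\mathbb E_y[f\,S_{\tau,\tau'}],$$
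where
$$S_{\tau,\tau'}=(\nabla_yw_\tau)(I-\Pi_{\tau'})+w_\tau(\delta_y\Pi_{\tau'})^\top-V_\tau.$$
This matrix does not depend on $\varphi$. Lemma 4 and the Cauchy–Schwarz inequality give $\mathbb E|S_{\tau,\tau'}|\lesssim\Lambda^2$.

**Step 4: Conclusion.** Since $|f|\le1$,
$$\sqrt M\sup_\varphi|\langle G',D_G(\varphi)\rangle|\le\liminf_{\tau\to0}\liminf_{\tau'\to0}\mathbb E_y|\langle G',S_{\tau,\tau'}\rangle|,$$
with limits taken along fixed sequences. Apply Fatou's lemma twice and use $\mathbb E_{G'}|\langle G',S\rangle|\le|S|$. This bounds (4) by $O(\Lambda^2/\sqrt M)$. With (3) and Lemma 3,
$$\mathbb E\,\mathrm{TV}(\mu_G,\mu)\lesssim\frac{\Delta^2\log t}{t}+\frac{rt^2}{\sqrt M}.$$
Take $t=C_1\Delta^2\varepsilon^{-1}\log(\Delta/\varepsilon)$ for a large constant $C_1$. The hypothesis on $M$ then makes the expected distance at most $\varepsilon$. ∎

### B.3 Proof of Lemma 4

Call a matrix field $Z(G,y)$ *regular* if, for each fixed $q$ and all $M\ge C_qr$,
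$$\big\|\,\|Z\|_{\rm op}\big\|_q\lesssim1,\qquad\|\nabla_yZ\|_q\lesssim\Lambda,\qquad\|\nabla_y^2Z\|_q\lesssim\Lambda^2.$$
Only finitely many $q$ are needed in the end. By the product rule and Hölder's inequality, sums, transposes and products of regular fields are regular. So is the inverse of a regular field, provided its operator norm has bounded moments.

**Reduction to great circles.** Suppose $Z$ depends on $y$ only through $u$. Let $v$ be a uniform unit vector orthogonal to $u$. Dots denote derivatives at $\omega=0$ along $u_\omega=u\cos\omega+v\sin\omega$. We claim that
$$|\nabla_yZ|^2\le\kappa^2\,\mathbb E_v|\dot Z|^2,\qquad|\nabla_y^2Z|^2\le\kappa^4\,\mathbb E_v\big(|\ddot Z|^2+|\dot Z|^2\big).\tag{6}$$

It suffices to check this for a scalar entry at $|y|=1$. There $\mathbb E_v\dot Z^2=|\nabla_yZ|^2/(M-1)$. Differentiating $y\cdot\nabla_yZ=0$ gives $(\nabla_y^2Z)u=-\nabla_yZ$. So $|\nabla_y^2Z|^2=|B|^2+2|\nabla_yZ|^2$, where $B$ is the block of the Hessian on $u^\perp$. Finally $\ddot Z=v^\top Bv$, and $\mathbb E_v(v^\top Bv)^2\ge2|B|^2/(M^2-1)$. This proves (6).

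The variable $\kappa$ has bounded moments. By Jensen's inequality, it is therefore enough to bound moments of $\dot Z$ and $\ddot Z$.

**The fields $Q(x)$ and $\chi(x)Q(x)$.** Put $v_\omega=-u\sin\omega+v\cos\omega$ and $x'=Gv$. Given $(u,v)$, the vectors $x,x'$ are independent standard Gaussians. Along the circle, $\dot x=x'$ and $\dot x'=-x$. Thus
$$\dot Q=\nabla Q[x'],\qquad\ddot Q=\nabla^2Q[\mathrm{He}_2(x')]-\mathcal LQ,\qquad\mathcal LQ:=\sum_l(x_l\partial_lQ-\partial_l^2Q).$$
Here $\mathcal LQ$ is the divergence of $\nabla Q$ in its derivative index. Lemma 3, (G1) and (G2) give $\|\dot Q\|_q\lesssim\Lambda$ and $\|\ddot Q\|_q\lesssim\Lambda^2$. So $Q(x)$ is regular, and the same argument applies to $\chi(x)Q(x)$.

The derivative of $\nabla\chi(x)$ along the circle is $\nabla^2\chi(x)x'$. Hence also
$$\|\nabla_y[\nabla\chi(x)]\|_q\lesssim\Lambda^2.\tag{7}$$

**The field $K$.** Let $G_0=G(I-uu^\top-vv^\top)$. It is constant along the circle and, given $(u,v)$, independent of $(x,x')$. With $b=Q(x)x'$,
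$$\sqrt M\,K=b\,v^\top+Q(x)G_0.$$
For a fixed matrix $A$ we have $\|AG_0\|_q\lesssim\sqrt M|A|$. So the first and second derivatives of $Q(x)G_0/\sqrt M$ have $L^q$ norms $O(\Lambda)$ and $O(\Lambda^2)$.

For the other term, $\dot b=\dot Qx'-Qx$ and $\ddot b=\ddot Qx'-2\dot Qx-Qx'$. Expanding in Hermite tensors of $x'$ gives
$$\dot b=\nabla Q[\mathrm{He}_2(x')]-\delta Q,$$
$$\ddot b=\nabla^2Q[\mathrm{He}_3(x')]-(\mathcal LQ)x'-2\sum_lx'_l\,\delta(\partial_lQ)-Qx'.$$
Here $\delta$ is the divergence in $x$, and the Hermite tensors are contracted with every index except the row index of $Q$. By (G1), $\|\delta Q\|_q\lesssim\Lambda$, and the tensor $(\delta(\partial_lQ))_l$ has $L^q$ norm $O(\Lambda^2)$. By (G2), $\|b\|_q+\|\dot b\|_q\lesssim\Lambda$ and $\|\ddot b\|_q\lesssim\Lambda^2$. The derivatives of $v_\omega$ are unit vectors. Hence $\|\dot K\|_q\lesssim\Lambda$ and $\|\ddot K\|_q\lesssim\Lambda^2$.

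Almost surely $J(x)\ne0$. Given $(x,u)$, the map $P(x)G(I-uu^\top)$ is then an $r\times(M-1)$ standard Gaussian matrix in suitable orthonormal bases. We have $\|K\|_{\rm op}\le s_{\max}/\sqrt M$, so $K$ is regular by (G3).

**The inverse.** The field $\Sigma_\tau$ is regular, and it commutes with $P(x)$. On the kernel of $P(x)$ it equals $(1+\tau)I$. On the range, its eigenvalues are at least
$$\tilde\chi^2s_{\min}^2/M+1-\tilde\chi\ \ge\ \tfrac34\min(1,s_{\min}^2/M).$$
By (G3), $\Sigma_\tau^{-1}$ is regular, uniformly in $\tau$.

**Conclusion.** It follows that $\Pi_\tau$ and $V_\tau=\chi(x)Q(x)\Sigma_\tau^{-1}K$ are regular. Both have rank at most $r$, so their Frobenius norms are $O(\sqrt r)\le O(\Lambda)$ in $L^2$. By (G1) and the last identity in (1),
$$\|\delta_yV_\tau\|_2+\|\delta_y\Pi_\tau\|_2\lesssim\Lambda,\qquad\|\nabla_y\delta_yV_\tau\|_2\lesssim\Lambda^2.$$
The term $\kappa\nabla\chi(x)$ obeys the same bounds, by Lemma 3, (7) and $|\nabla_y\kappa|=\kappa^2/\sqrt M$. ∎

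## C Approximation Theory of the Discriminators

In this appendix, a set is *small* if it has size $\mathrm{poly}(T,\log(1/\eta))$. We apply (S1) and Lemma 2 only to a constant nesting depth, so they preserve smallness. Until the last step, the latent law is uniform on $[0,1]^n$. We write $\mathcal H^r$ for $r$-dimensional Hausdorff measure on $\mathbb R^d$.

### C.1 Replacing Integrals by Finite Sums

**Lemma 5.** *There are $h>0$ and measures $\tilde\mu_v=\sum_{r=0}^nf_{v,r}\,\mathcal H^r$, indexed by $v=(\theta,\xi)\in\mathbb R^W\times[0,h)^n$, with the following properties.*

1. *For each $\theta$, some $\xi$ satisfies $\|\mu_\theta-\tilde\mu_{\theta,\xi}\|_{\rm var}\le\eta$.*
2. *Each set $\{f_{v,r}>0\}$ has finite $\mathcal H^r$ measure.*
3. *For each $r$ there is a small set $\Gamma_r$ whose fibre over $(v,y)$ is a finite set of pairs $(\ell,w)$ with $w>0$, and $f_{v,r}(y)=\sum_{(\ell,w)\in\Gamma_r(v,y)}w$.*

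*Proof.* **A partition of unity.** Fix $\theta$ and a piece $c$. Let $g=(a_c/b_c)(\theta,\cdot)$, which is smooth on $\mathbb R^n$, and let $E=\{x\in[0,1]^n:(\theta,x)\in E_c\}$.

Let $r$ be the largest rank of the Jacobian $Dg$. Choose the lexicographically first $r$ rows that are independent at some point. For $I\subseteq[n]$ with $\#I=r$, let $J_I$ be the minor on these rows and the columns $I$, with $J_\emptyset=1$. Let $J=(J_I)_I$, and put
$$\psi_{c,I}=\mathbf 1_E\,J_I^2/|J|^2,$$
with value $0$ where $J=0$. These functions sum to $1$ almost everywhere on the cube, and there are at most $4^T$ of them.

Fix $(c,I)$ and write $x=(x_I,z)$. Let $m_z$ be the image of the measure $\psi_{c,I}(x_I,z)\,dx_I$ under $g(\cdot,z)$. Then $\mu_\theta$ is the sum over $(c,I)$ of the measures $\int m_z\,dz$.

**The slices vary slowly.** For $j\notin I$, Cramer's rule gives signs for which the vector field
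$$U=\frac{\mathbf 1_EJ_I}{|J|^2}\Big(J_Ie_j+\sum_{i\in I}\pm J_{I\cup\{j\}\setminus\{i\}}\,e_i\Big)$$
is annihilated by the chosen rows. We set $U=0$ where $J=0$. Where $U\ne0$, the chosen rows span the row space. So $(Dg)U=0$ everywhere.

Each coordinate of $U$ is bounded by $1$ and supported in the cube. On every axis-parallel line it is piecewise rational, with $2^{O(T)}$ intervals of monotonicity. Its variation on that line is therefore at most some $B=2^{O(T)}$. Integrating by parts along lines gives
$$\Big|\int\langle U,\nabla H\rangle\,dx\Big|\le nB\sup|H|$$
for every bounded smooth $H$.

Take $H(x)=\Phi(g(x),z)$ with $\Phi\in C_c^\infty$. Since $(Dg)U=0$, we have $\langle U,\nabla H\rangle=\psi_{c,I}\,(\partial_{z_j}\Phi)(g(x),z)$. So the measure $\pi(dy,dz)=m_z(dy)\,dz$ satisfies
$$\Big|\int\partial_{z_j}\Phi\,d\pi\Big|\le nB\sup|\Phi|\qquad(j\notin I).$$
Integrating along a segment shows that translating $z$ by a vector $a$ changes $\pi$ by at most $nB\sum_j|a_j|$ in variation norm. Equivalently,
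$$\int\|m_{z+a}-m_z\|_{\rm var}\,dz\le nB\sum_j|a_j|.\tag{8}$$

**A shifted grid.** Put $h=\eta/(4^Tn^2B)$ and $Z_\xi=\xi_{I^c}+h\mathbb Z^{I^c}$. Define $\tilde\mu_{\theta,\xi}$ by replacing each $\int m_z\,dz$ with $h^{n-r}\sum_{z\in Z_\xi}m_z$. The difference between the two is
$$\sum_{z\in Z_\xi}\int_{[0,h)^{I^c}}(m_{z+a}-m_z)\,da.$$
For uniform $\xi$, its expected variation norm is at most $n^2Bh$, by (8). Summing over $(c,I)$ proves item 1.

**The densities.** By the area formula, $h^{n-r}m_z$ has the following density with respect to $\mathcal H^r$:
$$y\ \mapsto\sum_{\substack{x_I:\ g(x_I,z)=y\\ \psi_{c,I}(x_I,z)>0}}w(x_I,z),\qquad w=\frac{h^{n-r}\,\psi_{c,I}}{\sqrt{\det\big((\partial_Ig)^\top\partial_Ig\big)}}.$$
For $r=0$ the determinant is $1$. The solutions in this sum are isolated, because $J_I\ne0$ at each of them. They form a semialgebraic set, so there are finitely many. Only finitely many grid slices meet the cube, and each has an image of finite $\mathcal H^r$ measure. This proves item 2.

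Let $\Gamma_r(v,y)$ consist of all these terms from pieces of rank $r$. Each is recorded by its weight $w$ and the label $\ell=(c,I,x)$, with $(c,I)$ coded by an integer. It remains to check that $\Gamma_r$ is small.

- The rank and the chosen rows are determined by which minors vanish identically in $x$. By (S1), these are small conditions on $\theta$.
- Membership in the grid within the cube involves $O(n/h)$ linear polynomials, and $\log(1/h)=O(T+\log(1/\eta))$.
- After squaring the formula for $w$ and clearing denominators, the remaining conditions are $(\theta,x)\in E_c$ and sign conditions of degree $2^{O(T)}$.

This proves item 3. ∎

### C.2 Proof of Proposition 2

**The test sets.** By Lemma 2, every fibre of every $\Gamma_r$ has at most $L$ points, where $\log L=\mathrm{poly}(T,\log(1/\eta))$. Let $R=\lceil L/\eta\rceil$.

Fix $v,v'$. Let $\Omega_r$ be the set of $y$ for which $r$ is the least index with $f_{v,r}(y)+f_{v',r}(y)>0$. For $y\in\Omega_r$, let $w^*$ be the largest weight in $\Gamma_r(v,y)\cup\Gamma_r(v',y)$. Put $y$ in $A_{v,v'}$ if
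$$\sum_{(\ell,w)\in\Gamma_r(v,y)}\lfloor Rw/w^*\rfloor\ >\sum_{(\ell,w)\in\Gamma_r(v',y)}\lfloor Rw/w^*\rfloor.\tag{9}$$
Points in no $\Omega_r$ are excluded. Let $\mathcal A$ consist of all the sets $A_{v,v'}$.

**Their size.** By (S1), the conditions defining $\Omega_r$ and $w^*$ are small. Each side of (9) counts the triples $(\ell,w,j)$ with $(\ell,w)$ in the relevant fibre, $j\in\{1,\dots,R\}$ and $jw^*\le Rw$. It is thus the cardinality of a finite fibre of a small set. Apply Lemma 2 and take a union over the at most $(LR+1)^2$ pairs of counts. This shows that $\{(v,v',y):y\in A_{v,v'}\}$ is small.

**Their accuracy.** Given $\theta,\theta'$, choose $v,v'$ by item 1 of Lemma 5. By item 2, $\Omega_r$ is null for $\mathcal H^{r'}$ whenever $r'>r$. So on $\Omega_r$ the measures $\tilde\mu_v,\tilde\mu_{v'}$ have densities $f_{v,r},f_{v',r}$ with respect to $\mathcal H^r$. Both measures are concentrated on $\bigcup_r\Omega_r$.

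After multiplication by $w^*/R$, each side of (9) underestimates the corresponding density by at most
$$Lw^*/R\le\eta\,(f_{v,r}+f_{v',r}).$$
Hence (9) agrees with the test $f_{v,r}>f_{v',r}$ unless $|f_{v,r}-f_{v',r}|\le\eta(f_{v,r}+f_{v',r})$. Each measure has mass at most $2$, so
$$(\tilde\mu_v-\tilde\mu_{v'})(A_{v,v'})\ge\sup_{A\text{ Borel}}(\tilde\mu_v-\tilde\mu_{v'})(A)-4\eta.$$
With item 1, this gives $\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le\|\mu_\theta-\mu_{\theta'}\|_{\mathcal A}+8\eta$.

**Admissible latent laws.** Average the density $\lambda$ over a grid of cubes of side $\eta/n^2$. This changes it by at most $\eta$ in $L^1$. Keep the cubes that meet the ball of radius $\sqrt{3n/\eta}$, and renormalize. By Markov's inequality, the result is a histogram on $(n/\eta)^{O(n)}$ cubes within $2\eta$ of $\lambda$ in total variation.

Cut $[0,1]^n$ into slabs whose volumes are the masses of these cubes, and map each slab affinely onto its cube. This piecewise affine map $\Psi$, extended by zero, sends the uniform law to the histogram. The family $g_\theta\circ\Psi$ is piecewise rational of size $\mathrm{poly}(T,\log(1/\eta))$, and each of its laws is within $2\eta$ of the corresponding $\mu_\theta$. Its class $\mathcal A$ therefore works for the original family with error $16\eta$. Rescaling $\eta$ completes the proof. ∎

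## D Generalization Theory

### D.1 Proof of Theorem 2

Take $\mathcal A$ from Proposition 2 with $\eta=\varepsilon/7$. By (S1) and (S4), both $\mathcal A$ and the class $\{g_\theta^{-1}(A):\theta\in\mathbb R^W,\ A\in\mathcal A\}$ have VC dimension $\mathrm{poly}(T,\log(1/\varepsilon))$.

For a class of VC dimension $D$, a sample of size $C(D+\log(1/\alpha))/\eta^2$ estimates all probabilities to within $\eta$, with probability at least $1-\alpha/2$ [Devroye and Lugosi, 2001]. Let $\hat\rho$ and $\hat\mu_\theta$ be the empirical laws of the $Y_i$ and the $g_\theta(x_i)$. With probability at least $1-\alpha$,
$$\|\hat\rho-\rho\|_{\mathcal A}\le\eta,\qquad\sup_\theta\|\hat\mu_\theta-\mu_\theta\|_{\mathcal A}\le\eta.$$
On this event, Proposition 2 and the optimality of $\hat\theta$ give, for every $\theta$,
$$\mathrm{TV}(\mu_{\hat\theta},\mu_\theta)\le\|\hat\mu_{\hat\theta}-\hat\mu_\theta\|_{\mathcal A}+3\eta\le2\|\hat\mu_\theta-\hat\rho\|_{\mathcal A}+3\eta\le2\,\mathrm{TV}(\mu_\theta,\rho)+7\eta.$$
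The triangle inequality finishes the proof. ∎

### D.2 Proof of Theorem 1

**Upper bound.** Choose $M=\mathrm{poly}(d,k,1/\varepsilon)$ as in Proposition 1, with $r=d$ and accuracy $\varepsilon/6$. Every member of $\mathcal P_{d,k}$ is then within $\varepsilon/6$ of the law of $q(u)$, for some $q:\mathbb R^M\to\mathbb R^d$ of degree at most $k$ and $u$ uniform on $\mathbb S^{M-1}$. For constant generators this is immediate.

Put $n'=M-1\ge3$, and parametrize the sphere by
$$u(z)=\frac{(2z,\ |z|^2-1)}{1+|z|^2},\qquad z\in\mathbb R^{n'}.$$
The uniform law corresponds to the density $\lambda(z)\propto(1+|z|^2)^{-n'}$. This law is admissible, since $|\partial_i\log\lambda|\le n'$ and $\mathbb E|z|^2=n'/(n'-2)\le3$.

Let $\theta$ list the $W=d\binom{M+k}{k}$ coefficients of $q$. The family $g_\theta(z)=q(u(z))$ has one piece, with denominator $(1+|z|^2)^k$. Its size is $O(W)=(dk/\varepsilon)^{O(k)}$. Theorem 2 with accuracy $\varepsilon/2$ gives the stated sample size and the error bound
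$$3\Big(\inf_{\mu\in\mathcal P_{d,k}}\mathrm{TV}(\mu,\rho)+\frac\varepsilon6\Big)+\frac\varepsilon2.$$

**Lower bound.** Let $h$ be a polynomial of degree at most $k$ on $\mathbb R^{d-1}$ whose $\binom{d+k-1}{k}$ coefficients are independent standard Gaussians. Let $\rho_h\in\mathcal P_{d,k}$ be the law of $(X,h(X))$. Distinct polynomials agree only on a null set, so these laws are pairwise mutually singular.

A fixed probability measure $\hat\mu$ is within $1-1/j$ of at most $j$ of them. Otherwise it would give mass at least $1/j$ to each of $j+1$ disjoint sets. Thus $\mathrm{TV}(\hat\mu,\rho_h)<1$ for only countably many $h$.

Each sample imposes one linear condition on $h$. With fewer than $\binom{d+k-1}{k}$ samples, the conditional law of $h$, given the samples and the estimator's randomness, is a nondegenerate Gaussian on an affine space of positive dimension. It has no atoms. So $\mathrm{TV}(\hat\mu,\rho_h)=1$ almost surely, and by Fubini's theorem this holds for some fixed $h$. ∎
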